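\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\SINR}{\mathrm{SINR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{The Worst-Case Locality Gap of Joint Power Control and Caching in Wireless HetNets with a Common Popularity Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint power control and caching in multi-hop wireless heterogeneous networks (HetNets) leads to a non-convex delay minimization problem. The algorithms of Malak, Mutlu, Zhang and Yeh seek a local minimum of its reduced-complexity formulation (RCF). We ask how much worse than the global minimum such a point can be. We determine the worst case exactly when paths are fixed, all paths share one popularity law, and no path can cache the entire catalog.

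The answer depends only on the elasticity $a$ of the miss ratio with respect to storage. For all topologies, channel gains and power budgets, every KKT point of RCF is within the factor $\exp(aH_a)$ of the global minimum, where $H_a$ is the harmonic number at the real argument $a$. For every $a>0$, there are planar networks with power-law popularity whose local minima approach this factor. For a Zipf law with exponent $0.8$ on $10^6$ items, with room for $10^4$ items on each path, the loss is below $2.7\%$. Under the same three assumptions, alternating optimization with exact steps approaches the guarantee at a linear rate from any starting point. A rounding step, which loses a factor of at most $(1+a)^{1+a}$, then gives an integral solution with a purely multiplicative delay guarantee.
\end{abstract}

\begin{IEEEkeywords}
Wireless caching, power control, local minima, locality gap, alternating optimization, Zipf popularity.
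\end{IEEEkeywords}

\section{Introduction}
\label{intro}
In a wireless heterogeneous network (HetNet), cache contents and transmit powers influence each other. A link that is shielded by caches carries little traffic, so it receives little power and becomes slow. A slow link, in turn, is worth shielding. This feedback can lock a network into a configuration that neither a better placement nor a better power allocation improves, although changing both would reduce the delay. We determine how costly such a configuration can be.

\subsection{Current State of the Art and Motivation}
When link costs are fixed, the caching gain can be approximated within $1-1/e$ by a concave relaxation followed by pipage rounding \cite{Femto,IY16,AS}. The method has been extended to routing \cite{IY17} and to rate allocation \cite{Kamran}. It also gives a $1-1/e$ guarantee on the energy saved by caching and power control under minimum constraints on the signal-to-interference-plus-noise ratio (SINR) \cite{Energy}.

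The closest work is that of Malak, Mutlu, Zhang and Yeh \cite{MMZY,MMZYj}, whose model we adopt. There, link delays are coupled through interference. Relaxing the caching variables gives a reduced-complexity formulation (RCF), which is attacked by alternating optimization and by a subgradient method. The approximation theorem of \cite{MMZY} holds for a given power allocation, and it has an additive term equal to $1/e$ times the delay without caching. When the powers are also optimized, the statements in \cite{MMZY} concern Karush--Kuhn--Tucker (KKT) points, local minima and Pareto optimality. None of these bounds the ratio between the average delay attained and the global minimum. Related delay objectives are treated by convex approximation or by iterating over subproblems in \cite{WuLu,Ai}. For a general biconvex function, such iterations carry no global guarantee \cite{Gorski}.

Two known facts suggest that more can be said here. First, the Shannon rate is log-concave in the logarithms of the powers at every SINR \cite{Papa}; see \cite{Chiang} for the related use of geometric programming. Second, content popularity is often close to a Zipf law \cite{Breslau}, and miss ratios often behave like a power of the cache size \cite{Hartstein}. Such laws govern the asymptotics of replication on wireless grids \cite{Gitzenis}. To our knowledge, they have not been used to control the local minima of a joint power and caching problem.

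\subsection{Methodology and Contributions}
We study the \emph{locality gap} of RCF, that is, the ratio of the worst local minimum to the global minimum. Throughout, paths are fixed, all paths share one popularity law, and no path has room for the whole catalog. The popularity law enters the gap through one number, its \emph{elasticity} $a$: shrinking storage by a factor $\theta$ raises the miss ratio by at most $\theta^{-a}$. Define
\begin{equation}
\label{kappa}
\kappa(a)=\exp(aH_a),\qquad H_a=\int_0^1\frac{1-t^a}{1-t}\,dt=\sum_{k\ge1}\frac{a}{k(k+a)} .
\end{equation}
Thus $\kappa(1/2)=e/2$, $\kappa(1)=e$, and $\kappa(a)\le\exp(\pi^2a^2/6)$. Our contributions are as follows.
\begin{itemize}
\item {\bf A global guarantee for KKT points.} Every KKT point of RCF is within $\kappa(a)$ of the global minimum, on any topology and at any SINR (Theorem~\ref{upper}). For small $a$, the loss is of second order in $a$.
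\item {\bf A matching lower bound.} For every $a>0$, the constant $\kappa(a)$ is best possible, even for planar path-loss networks and power-law popularity (Theorem~\ref{lower}).
\item {\bf Linear approach to the guarantee.} Alternating optimization with exact steps approaches the factor $\kappa(a)$ geometrically. The rate depends only on the smallest miss ratio that a path can attain (Theorem~\ref{alt}).
\item {\bf Integral solutions without an additive term.} A modified rounding step loses at most the factor $(1+a)^{1+a}$ in delay (Cor.~\ref{round}).
\end{itemize}
The main idea is to test a local minimum against placements that split every cache between a shrunken copy of the current placement and a shrunken copy of the optimal one. The form of the result, a tight constant fixed by a class of cost curves and valid on all topologies, follows the example of selfish routing \cite{Roughgarden}.

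Sect.~\ref{model} describes the model and defines the elasticity. Sect.~\ref{main} states the results, Sect.~\ref{numerical} evaluates them for Zipf demand, and Sect.~\ref{conc} concludes. The longer proofs are in the appendices.

\section{Wireless Caching Model}
\label{model}
The network has node set $V$ and a catalog $\{1,\dots,M\}$ of equal-sized items. Node $v$ has an integer cache capacity $c_v\ge0$. Requests follow fixed simple paths $p=(p_1,\dots,p_{|p|})$. The last node of each path is a designated source that holds the catalog, and no other node of the path is a source. An item returns along the reverse path from the first node that stores it. Links that lie on no path are discarded.

Each wireless link $(v,u)$ has a gain $G_{vu}>0$ and a power $s_{vu}$. The set $\mathcal D_S$ consists of all $S=[s_{vu}]$ with $s_{vu}>0$ and $\sum_u s_{vu}\le\hat s_v$. The delay of the link is $f(\SINR_{vu}(S))$, where
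\begin{equation}
\label{sinr}
f(x)=\frac1{\log_2(1+x)},\qquad
\SINR_{vu}(S)=\frac{G_{vu}s_{vu}}{N_u+\sum_{(j,w)\ne(v,u)}G_{ju}s_{jw}} .
\end{equation}
Here $N_u>0$ is the noise power, the cross gains are arbitrary nonnegative numbers, and $G_{uu}=0$. A wired link has a constant positive delay.

Item $i$ is requested along $p$ at rate $\lambda_{(i,p)}=\lambda_pq_i$, where $\lambda_p>0$, $q_1\ge\dots\ge q_M>0$ and $\sum_iq_i=1$. This common popularity law is a restriction: the formulation in \cite{MMZY} allows arbitrary rates, although its experiments draw all requests from one Zipf law.

A \emph{prefix} is a pair $T=(p,k)$ with $1\le k<|p|$. We write $v\in T$ if $v\in\{p_1,\dots,p_k\}$, and we put $\lambda_T=\lambda_p$. The delay of the link $(p_{k+1},p_k)$ is denoted by $f_T(S)$. Let $\mathcal D_Y$ be the set of placements $Y=[y_{vi}]$ with $0\le y_{vi}\le1$ and $\sum_iy_{vi}\le c_v$.\footnote{Requiring full caches, as in \cite{MMZY}, changes none of our results, because filling unused space never increases the delay.} With $y_i(T)=\sum_{v\in T}y_{vi}$, RCF is the problem
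\begin{equation}
\label{rcf}
D^{**}=\min_{Y\in\mathcal D_Y,\,S\in\mathcal D_S}D(Y,S),\qquad
D(Y,S)=\sum_T\lambda_Tf_T(S)\,m_T(Y),\qquad
m_T(Y)=\sum_{i}q_i\big(1-y_i(T)\big)^+ .
\end{equation}
We call $m_T(Y)$ the \emph{miss ratio} of $T$. The original cost $D^o$ has $\prod_{v\in T}(1-y_{vi})$ in place of $(1-y_i(T))^+$. Its minimum over integral placements and all powers is denoted by $D^*$. The two costs agree on integral placements, so $D^{**}\le D^*$.

Let $\bar c=\max_T\sum_{v\in T}c_v$ be the largest storage on a path. We assume that $\bar c<M$. The \emph{miss curve}
\[
Q(x)=\int_x^Mq_{\lceil t\rceil}\,dt,\qquad 0\le x\le M,
\]
is the miss ratio of a cache that holds the $x$ most popular items. It is convex and decreasing, and
\begin{equation}
\label{range}
0<Q(\bar c)\le m_T(Y)\le1 .
\end{equation}
In particular, $D$ tends to infinity when any power tends to zero, so the minima above are attained.

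A path can hold fractions of items, and it then behaves like a cache of random size. We therefore say that an instance has \emph{elasticity at most} $a>0$ if
\begin{equation}
\label{elastic}
\E[Q(\theta\xi)]\le\theta^{-a}\,\E[Q(\xi)]
\end{equation}
for all $\theta\in(0,1]$ and all random variables $\xi\in\{0,\dots,M\}$ with $\E[\xi]\le\bar c$. This condition involves only the popularity law and $\bar c$, and it is easy to check.

\begin{prop}\label{zipf}
{\bf Elasticity of Zipf laws.}
(i) If $\alpha\ge-1$ and $kq_k\le\alpha Q(k)+b$ for $1\le k\le M$, then the elasticity is at most $\alpha+b/Q(\bar c)$.

(ii) Let $q_i\propto(i+i_0)^{-\gamma}$ and $\rho=(M+i_0)/(\bar c+1+i_0)>1$. If $0\le\gamma\le1$ and $i_0=0$, or if $\gamma>1$ and $i_0\ge\gamma-1$, then the elasticity is at most
\[
a(\gamma,\rho)=\Big(\int_1^\rho t^{-\gamma}dt\Big)^{-1}.
\]
If $\gamma>1$ and $i_0=0$, it is at most $2^{\gamma-1}a(\gamma,\rho)$.
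\end{prop}
\begin{proof}
See Appendix~\ref{App:zipf}.
\end{proof}
Part (i) with $\alpha=0$ shows that every instance has finite elasticity. Table~\ref{notation} collects the notation.

\begin{table}[t]
\centering
\begin{tabular}{l|l}
{\bf Definition}&{\bf Symbol}\\\hline
Catalog size; popularity of item $i$; miss curve&$M$; $q_i$; $Q$\\
Largest storage on a path; elasticity&$\bar c$; $a$\\
Rate, link delay and miss ratio of prefix $T$&$\lambda_T$; $f_T(S)$; $m_T(Y)$\\
Minimum of the integral problem; minimum of RCF&$D^*$; $D^{**}$\\
Worst-case locality gap&$\kappa(a)=\exp(aH_a)$\\
Convergence parameter&$\Lambda=1+\ln(1/Q(\bar c))$\\\hline
\end{tabular}
\caption{Notation.}
\label{notation}
\end{table}

\section{Local Versus Global Minima of the Transmission Delay}
\label{main}
We call $S$ \emph{stationary for} $Y$ if $\nabla_SD(Y,S)\cdot(S'-S)\ge0$ for all $S'\in\mathcal D_S$. The constraints are linear and $D$ is convex in $Y$. Hence a \emph{KKT point} is a feasible pair such that $S$ is stationary for $Y$ and $Y$ minimizes $D(\cdot,S)$. Every local minimum is a KKT point, and so is every fixed point of alternating optimization. We derive one inequality for each block of variables and then combine the two.

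\subsection{Power Optimization}
The first lemma is a consequence of the log-concavity of the rate \cite{Papa}. It says that, even after the powers are re-optimized, the delay cannot fall by more than a geometric mean of the factors by which the miss ratios fall.

\begin{lem}\label{power}
{\bf Geometric mean bound.} Let $S$ be stationary for $Y$, and let $\pi_T=\lambda_Tf_T(S)m_T(Y)/D(Y,S)$ be the share of $T$ in the delay. Then every feasible $(Y',S')$ satisfies
\begin{equation}
\label{gm}
\ln\frac{D(Y',S')}{D(Y,S)}\ge\sum_T\pi_T\ln\frac{m_T(Y')}{m_T(Y)} .
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{App:power}.
\end{proof}

\subsection{Caching Optimization}
Condition (\ref{elastic}) concerns a single cache. The next lemma transfers it to an arbitrary network of caches.

\begin{lem}\label{shrink}
{\bf Shrinking a placement.} Let the elasticity be at most $a$. For all weights $\omega_T\ge0$, all $Y\in\mathcal D_Y$ and all $\theta\in(0,1]$, there is a placement $Y^\theta$ such that
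\[
\sum_iy^\theta_{vi}=\theta\sum_iy_{vi}\quad\text{for all }v,\qquad
\sum_T\omega_Tm_T(Y^\theta)\le\theta^{-a}\sum_T\omega_Tm_T(Y).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{App:shrink}.
\end{proof}

\subsection{Joint Optimization}
\paragraph{Upper bound}
Let $Z_T=m_T(Y')/m_T(Y)$. Optimality of $Y$ for $S$ says that the arithmetic mean $\sum_T\pi_TZ_T$ is at least one. This alone gives no bound on the geometric mean in (\ref{gm}) in terms of $a$. However, if $Z_T$ were very small on prefixes with a sizeable share of the delay, it would pay to give a slice of every cache to a shrunken copy of $Y'$. Considering all slice sizes at once gives the following bound.

\begin{theo}\label{upper}
{\bf Near-optimality of KKT points.} In the model of Sect.~\ref{model}, let the elasticity be at most $a$. Then every KKT point of RCF satisfies
\[
D(Y,S)\le\kappa(a)\,D^{**}.
\]
More generally, let $S$ be stationary for $Y$, and let $\min_{Y'}D(Y',S)=(1-\epsilon)D(Y,S)$. Then $D(Y,S)\le\kappa(a)e^{\epsilon\Lambda}D^{**}$, where $\Lambda=1+\ln(1/Q(\bar c))$.
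\end{theo}
\begin{proof}
See Appendix~\ref{App:upper}.
\end{proof}

\paragraph{Lower bound}
Both steps of the argument can be tight in the same network. A ring of links, each of which interferes strongly with the next, turns (\ref{gm}) into an asymptotic equality. The extremal distribution of $Z_T$ arises from two groups of caches and two groups of paths. Each group of caches serves one group of paths, and the better solution exchanges their roles.

\begin{theo}\label{lower}
{\bf Tightness.} Fix $a>0$, a path-loss exponent $n>2$, and a positive nonincreasing sequence with $i^{1+a}q_i\to1$. For every $\epsilon>0$ there is a network in the plane with the following properties.
\begin{enumerate}
\item All links are wireless, the gain over distance $d$ is $d^{-n}$, and all noise powers and budgets equal one.
\item The common popularity law is proportional to $(q_1,\dots,q_M)$, and $1\le\bar c\le\epsilon M$.
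\item RCF has a local minimum $(Y,S)$ with $D(Y,S)\ge(\kappa(a)-\epsilon)D^*$.
\end{enumerate}
Consequently, the supremum of the locality gap over all instances of elasticity at most $a$ equals $\kappa(a)$.
\end{theo}
\begin{proof}
See Appendix~\ref{App:lower}.
\end{proof}

Since $\kappa(a)\to\infty$ as $a\to\infty$, no bound holds for all popularity laws. Moreover, a local minimum of a strictly quasi-convex function is global. Hence the strict quasi-convexity stated in \cite[Prop.~2]{MMZY} does not hold jointly in $(Y,S)$. We use neither that statement nor the Pareto optimality derived from it.

\subsection{Algorithms with Global Guarantees}
\paragraph{Alternating optimization}
Algorithm~1 of \cite{MMZY} starts from some $S^0\in\mathcal D_S$ and iterates
\begin{equation}
\label{iter}
Y^{t+1}\in\arg\min_YD(Y,S^t),\qquad S^{t+1}\in\arg\min_SD(Y^{t+1},S).
\end{equation}
The first step is a linear program. The second is convex in the logarithms of the powers at every SINR (see Appendix~\ref{App:power}).

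\begin{theo}\label{alt}
{\bf Linear approach to the guarantee.} Let the elasticity be at most $a$, and let both steps of (\ref{iter}) be solved exactly. Then, for every $S^0\in\mathcal D_S$ and $t\ge1$,
\[
D(Y^t,S^t)\le\kappa(a)\exp\big(\Lambda(1-1/\Lambda)^t\big)\,D^{**}.
\]
\end{theo}
\begin{proof}
Put $\Delta_t=\ln\big(D(Y^t,S^t)/(\kappa(a)D^{**})\big)$, and let $S^{**}$ be the powers of a global minimum. By (\ref{range}), we have $D(Y^1,S^1)\le D(Y^1,S^{**})\le D^{**}/Q(\bar c)$, so $\Delta_1\le\Lambda-1$. For $t\ge1$, write $D(Y^{t+1},S^t)=(1-\epsilon_t)D(Y^t,S^t)$. Theorem~\ref{upper} gives $\Delta_t\le\epsilon_t\Lambda$. Hence $\Delta_{t+1}\le\Delta_t-\epsilon_t\le(1-1/\Lambda)\Delta_t$.
\end{proof}
For $0<\eta<1$, the factor $e^\eta\kappa(a)$ is thus reached within $\lceil\Lambda\ln(\Lambda/\eta)\rceil$ iterations, whatever the channel gains.

\paragraph{Rounding}
Suppose that a popular item is spread thinly over a long path. It has no misses in RCF, but it is missed with probability about $1/e$ when the nodes round independently. This causes the additive term in \cite{MMZY}. We avoid that term by superposing shrunken copies of $Y$, which replicates the popular items, before we round.

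\begin{cor}\label{round}
{\bf Rounding without an additive term.} Let the elasticity be at most $a$. From any feasible $(Y,S)$ one can construct an integral placement $X$ with $D^o(X,S)\le(1+a)^{1+a}D(Y,S)$. If $(Y,S)$ is a KKT point, then
\[
D^o(X,S)\le(1+a)^{1+a}\kappa(a)\,D^*.
\]
\end{cor}
\begin{proof}
See Appendix~\ref{App:round}.
\end{proof}

\section{Numerical Results}
\label{numerical}
Table~\ref{values} evaluates the bound of Theorem~\ref{upper} for Zipf laws, using Prop.~\ref{zipf}. The entries come from the formulas and involve no simulation, so they apply to every network with the given $\gamma$ and $\rho=M/(\bar c+1)$.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
&$\rho=5$&$\rho=10$&$\rho=100$\\\hline
$\gamma=0.25$&1.148&1.040&1.001\\
$\gamma=0.6$&1.281&1.102&1.009\\
$\gamma=0.8$&1.400&1.169&1.027\\
$\gamma=1$&1.566&1.271&1.070\\\hline
\end{tabular}
\caption{The upper bound $\kappa(a(\gamma,\rho))$ on the locality gap, rounded up.}
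\label{values}
\end{table}

{\em Effect of cache capacity.} Take $\gamma=0.8$, $M=10^6$ and $\bar c=10^4$. The caches on a path can then serve about $36\%$ of its requests, so the placement matters. Nevertheless, every KKT point is within $2.7\%$ of the optimum of RCF. The bound is weak when one path can hold most of the catalog, as in the ten-item experiments of \cite{MMZY}.

{\em Convergence.} In the same example $\Lambda\approx1.45$. Five iterations of (\ref{iter}) bring the delay within $3.2\%$ of $D^{**}$ from any starting point.

\section{Conclusion}
\label{conc}
For fixed paths that share a popularity law and cannot cache the whole catalog, we showed that the worst-case locality gap of RCF at elasticity $a$ is exactly $\exp(aH_a)$. The same analysis gives alternating optimization a global guarantee on the delay itself, with no assumption on the SINR regime.

Several questions remain. Our extremal networks have long paths, very strong interference and Zipf exponents above one. The gap may be smaller for two-tier networks, and we do not claim that Table~\ref{values} or the rounding factor is tight. It would also be useful to treat users who rank the items differently.

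\appendices

\section{Proof of Proposition \ref{zipf}}\label{App:zipf}
(i) Taking $k=M$ shows that $b>0$. On $(k-1,k]$, the function $xq_k-\alpha Q(x)$ has slope $(1+\alpha)q_k\ge0$. Hence $xq_{\lceil x\rceil}\le\alpha Q(x)+b$ on $(0,M]$, and $0\le\alpha Q(0)+b$ in the limit $x\to0$. The function $u(\theta)=\E[Q(\theta\xi)]$ is continuous and piecewise linear, and $u(\theta)\ge Q(\bar c)$ by Jensen's inequality. Outside finitely many points,
\[
-\theta u'(\theta)\le\alpha u(\theta)+b\le\big(\alpha+b/Q(\bar c)\big)u(\theta).
\]
Integrating $u'/u$ from $\theta$ to $1$ gives (\ref{elastic}).

(ii) The bound in (i) is unchanged when $q$, $Q$ and $b$ are scaled together, so take $q_i=(i+i_0)^{-\gamma}$. Put $\alpha=\gamma-1$.

If $\gamma\le1$ and $i_0=0$, then $\alpha\le0$ and $Q(k)\le\int_k^Mt^{-\gamma}dt$, so the hypothesis of (i) holds with $b=M^{-\alpha}$. Also $Q(\bar c)\ge\int_{\bar c+1}^Mt^{-\gamma}dt=(\bar c+1)^{-\alpha}/a(\gamma,\rho)$. The elasticity is therefore at most $\alpha+\rho^{-\alpha}a(\gamma,\rho)=a(\gamma,\rho)$.

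If $\gamma>1$, put $b=(M+1+i_0)^{-\alpha}$. Comparison with an integral gives $\alpha Q(k)+b\ge(k+1+i_0)^{-\alpha}$. At $k=\bar c$, this yields $\alpha+b/Q(\bar c)\le\alpha+\alpha/(\rho^\alpha-1)=a(\gamma,\rho)$. For $i_0\ge\alpha$ we have
\[
\Big(1+\frac1{k+i_0}\Big)^\alpha\le e^{i_0/(k+i_0)}\le\frac{k+i_0}k ,
\]
that is, $kq_k\le(k+1+i_0)^{-\alpha}$. Hence (i) applies. For $i_0=0$ we have $kq_k\le2^\alpha(k+1)^{-\alpha}$, and (i) applies with $\alpha$ and $b$ both multiplied by $2^{\alpha}$.

\section{Proof of Lemma \ref{power}}\label{App:power}
By (\ref{sinr}), $\ln\SINR_{vu}$ is a concave function of the logarithms of the powers, since it is an affine function minus a log-sum-exp function. The map $z\mapsto\ln\ln(1+e^z)$ is increasing and concave. Indeed, the reciprocal of its derivative is $(1+x)\ln(1+x)/x$ with $x=e^z$, and this has derivative $(x-\ln(1+x))/x^2>0$ in $x$. Thus $\ln f_T$ is convex in the logarithms of the powers. This also holds for wired links.

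For $0\le t\le1$, let $S_t$ have the entries $s_{vu}^{1-t}(s'_{vu})^t$. It is feasible by the AM--GM inequality. With $\varphi_T=f_T(S')/f_T(S)$, log-convexity gives
\[
D(Y,S_t)\le D(Y,S)\sum_T\pi_T\varphi_T^{\,t},
\]
with equality at $t=0$. By stationarity, the left side has a nonnegative derivative at $t=0$. Hence $\sum_T\pi_T\ln\varphi_T\ge0$. Finally,
\[
\frac{D(Y',S')}{D(Y,S)}=\sum_T\pi_T\,\varphi_T\,\frac{m_T(Y')}{m_T(Y)},
\]
and (\ref{gm}) follows from the concavity of the logarithm.

\section{Proof of Lemma \ref{shrink}}\label{App:shrink}
If all weights vanish, take $Y^\theta=\theta Y$. Otherwise normalize $\sum_T\omega_T=1$, and put $g_i=\sum_T\omega_T(1-y_i(T))^+$. Then
\[
\sum_T\omega_Tm_T(Y)=\sum_iq_ig_i,\qquad \sum_i(1-g_i)\le\sum_T\omega_T\sum_iy_i(T)\le\bar c .
\]
Permute the columns of $Y$ so that $g_1\le\dots\le g_M$. This preserves the row sums, and by the rearrangement inequality it does not increase $\sum_iq_ig_i$. Let $\xi\in\{0,\dots,M\}$ be a random variable with $\PP[\xi<i]=g_i$ for $1\le i\le M$. Then $\E[\xi]\le\bar c$ and $\sum_iq_ig_i=\E[Q(\xi)]$.

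Set $y_{vi}=0$ for $i>M$, and define
\[
y^\theta_{vi}=\int_{i-1}^iy_{v,\lceil t/\theta\rceil}\,dt\in[0,1],\qquad1\le i\le M .
\]
The row sums of $Y^\theta$ are $\theta$ times those of $Y$. Since $x\mapsto(1-x)^+$ is convex,
\[
\sum_T\omega_T\big(1-y^\theta_i(T)\big)^+\le\int_{i-1}^i\PP[\theta\xi<t]\,dt .
\]
Multiplying by $q_i$ and summing over $i$ gives $\sum_T\omega_Tm_T(Y^\theta)\le\E[Q(\theta\xi)]$. Now apply (\ref{elastic}).

\section{Proof of Theorem \ref{upper}}\label{App:upper}
We prove the general statement; KKT points are the case $\epsilon=0$. Let $(Y',S')$ be a global minimum. Regard $Z_T=m_T(Y')/m_T(Y)$ as a random variable $Z$ under the distribution $\pi$ of Lemma~\ref{power}. By that lemma, it suffices to show that $\E[\ln Z]\ge-aH_a-\epsilon\Lambda$. Put $\omega_T=\pi_T/m_T(Y)$. By hypothesis, every placement $Y''$ satisfies $\sum_T\omega_Tm_T(Y'')\ge1-\epsilon$.

Fix $x>0$, and define $\theta\in(0,1)$ by $(\theta/(1-\theta))^a=x$. Apply Lemma~\ref{shrink} to $Y'$ with factor $\theta$ and weights $\omega_T\one\{Z_T\le x\}$. Apply it also to $Y$ with factor $1-\theta$ and weights $\omega_T\one\{Z_T>x\}$. The entrywise maximum of the two resulting placements is feasible, and its miss ratios are no larger than those of either one. Therefore
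\[
1-\epsilon\le\theta^{-a}\,\E[Z\one\{Z\le x\}]+(1-\theta)^{-a}\,\PP[Z>x]=\theta^{-a}\,\E[\min\{Z,x\}].
\]
In other words,
\begin{equation}
\label{dom}
\E[\min\{Z,x\}]\ge(1-\epsilon)\psi(x),\qquad\psi(x)=\frac{x}{(1+x^{1/a})^a}\le\min\{1,x\}.
\end{equation}

We pass from (\ref{dom}) to the logarithm by the usual argument for second-order stochastic dominance \cite{RS}. For $z>0$,
\[
\ln z=\int_0^\infty\big(\min\{z,x\}-\min\{1,x\}\big)\frac{dx}{x^2}.
\]
By (\ref{range}) we have $Z\ge Q(\bar c)$, so for $z=Z$ the integrand vanishes when $x<Q(\bar c)$. Since $\int_{Q(\bar c)}^\infty\min\{1,x\}x^{-2}dx=\Lambda$, we obtain
\[
\E[\ln Z]\ge-I-\epsilon\Lambda,\qquad I=\int_0^\infty\big(\min\{1,x\}-\psi(x)\big)\frac{dx}{x^2}.
\]

It remains to compute $I$. We have $\psi'(x)=(1+x^{1/a})^{-1-a}$. Integrating by parts, with vanishing boundary terms, and substituting $x=w^a$ gives
\begin{equation}
\label{harm}
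\frac Ia=\int_0^\infty\Big(\one\{w<1\}-\frac1{(1+w)^{1+a}}\Big)\frac{dw}w
=\int_0^\infty\Big(\frac1{1+w}-\frac1{(1+w)^{1+a}}\Big)\frac{dw}w=H_a .
\end{equation}
The second equality uses $\int_0^\infty(\one\{w<1\}-\frac1{1+w})\frac{dw}w=\ln2-\ln2=0$. The third uses the substitution $t=1/(1+w)$.

\section{Proof of Theorem \ref{lower}}\label{App:lower}
We first reduce the theorem to a caching problem with fixed weights. We then construct the weights, build a caching instance from them, and evaluate the gap. The miss ratio $m_T$ is defined by (\ref{rcf}) for any set $T$ of caches.

\subsection{From Fixed Weights to a Wireless Network}
\begin{lem}\label{realize}
Fix a set of caches, a popularity law and a placement $Y^+$. Fix also a finite family of sets $T$ of caches, each of total capacity below $M$, with weights $\omega_T>0$. Let $J_0$ be the least value of
\[
J(Y)=\frac{\sum_T\omega_Tm_T(Y)\ln\big(m_T(Y)/m_T(Y^+)\big)}{\sum_T\omega_Tm_T(Y)}
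\]
over the minimizers $Y$ of $\sum_T\omega_Tm_T$. For every $\epsilon>0$ there is a network with property 1) of Theorem~\ref{lower}, in which the caches on each path form one of the sets $T$, and which has a local minimum $(Y,S)$ with
\[
D(Y,S)\ge e^{J_0-\epsilon}\min_{S'}D(Y^+,S').
\]
\end{lem}
\begin{proof}
Minimizing a nonnegative combination of miss ratios is a linear program over a polytope that does not depend on the weights. To see this, add variables $g_{Ti}\in[0,1]$ with $g_{Ti}\ge1-y_i(T)$. The polytope has finitely many vertices, which has two consequences.
\begin{itemize}
\item[(a)] Every minimizer for nonnegative weights sufficiently close to given ones is a minimizer for the given ones.
\item[(b)] For positive weights outside finitely many hyperplanes, all minimizers have the same vector of miss ratios.
\end{itemize}
By (b), choose $\omega'$ close to $\omega$ so that all its minimizers have the same miss ratios $m^-_T$. By (a), we may perturb $\omega'$ further, without changing $m^-$, so that the numbers $\omega'_Tm_T^-$ are rational. Normalize these numbers to probabilities $\pi_T=R_T/R$, with integers $R_T$ and $R\ge2$. Let $\mathcal F$ be the compact set of minimizers for $\omega'$. If $\omega'$ is close enough to $\omega$, then these are minimizers for $\omega$ by (a), and so
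\begin{equation}
\label{J0}
\sum_T\pi_T\ln\big(m^-_T/m_T(Y^+)\big)\ge J_0-\epsilon/2 .
\end{equation}

List the sets as $T_1,\dots,T_R$, repeating each $T$ exactly $R_T$ times, and read indices modulo $R$. Path $r$ has rate one. It starts at a user, visits the caches of $T_r$ in any order, passes through a relay $b_r$, and ends at a source $\sigma_r$. Users and relays have no storage. Place all nodes except the sources at fixed distinct points of the plane, and place $\sigma_r$ at distance $\delta$ from $b_{r+1}$. We let $\delta\to0$.

Call $(\sigma_r,b_r)$ a \emph{ring link}. Let $s_r$, $f_r$ and $G_r$ be its power, delay and gain. Each $G_r$ has a finite positive limit, and hence so does $\chi_\delta=\ln2\cdot\prod_rG_r^{-1/R}$. Call the latter limit $\chi$. We use the bounds $(\ln2)/x\le f(x)\le(1+1/x)\ln2$. The interference at $b_r$ is at least $\delta^{-n}s_{r-1}$, so
\begin{equation}
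\label{ring}
\delta^nf_r\ge\frac{s_{r-1}\ln2}{G_rs_r},\qquad\prod_r(\delta^nf_r)^{1/R}\ge\chi_\delta .
\end{equation}
Write $P(Y)=\prod_Tm_T(Y)^{\pi_T}$. By the AM--GM inequality, $\delta^nD(Y,S)\ge R\chi_\delta P(Y)$ for all feasible pairs.

Conversely, fix $Y$. Choose $s_r\in(0,1]$, independent of $\delta$, so that the numbers $m_{T_r}(Y)s_{r-1}/(G_rs_r)$ have equal limits. This is possible because the only constraint on the ratios $s_{r-1}/s_r$ is that their product is one. Give all other links fixed positive feasible powers. Their delays stay bounded, and the noise plus interference at $b_r$ is $\delta^{-n}s_{r-1}+O(1)$. Therefore
\begin{equation}
\label{limit}
\delta^n\min_SD(Y,S)\to R\chi P(Y).
\end{equation}

Let $(Y_\delta,S_\delta)$ minimize $D$ over $\mathcal F\times\mathcal D_S$. On $\mathcal F$, the function $P$ has a constant value $P^-$, so $\delta^nD(Y_\delta,S_\delta)\to R\chi P^-$. The $R$ ring terms $\delta^nf_rm^-_{T_r}$ thus have sum at most $R\chi P^-+o(1)$. By (\ref{ring}), their geometric mean is at least $\chi P^--o(1)$. Hence each ring term tends to $\chi P^-$, and all other terms tend to zero. By (\ref{range}), the weights of the miss ratios in $\delta^nD(\cdot,S_\delta)$ therefore converge. The total weight of the ring terms with set $T$ tends to $R_T\chi P^-/m_T^-$, which is proportional to $\omega'_T$, and every other weight tends to zero.

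Now apply (a) to the family of all prefixes. For small $\delta$, and for all $S$ in a neighborhood of $S_\delta$, every minimizer of $D(\cdot,S)$ lies in $\mathcal F$. For such $S$ and every $Y$,
\[
D(Y,S)\ge\min_{Y'\in\mathcal F}D(Y',S)\ge D(Y_\delta,S_\delta).
\]
So $(Y_\delta,S_\delta)$ is a local minimum. By (\ref{limit}), the ratio of its delay to $\min_SD(Y^+,S)$ tends to $P^-/P(Y^+)$. Inequality (\ref{J0}) completes the proof.
\end{proof}

\subsection{The Weights}
Put $\gamma=1+a$. Fix an integer $K\ge2$ and a number $\beta\in(0,1)$. Define storage prices $\mu_k=1/k$ for $1\le k\le K$, and $\mu_{K+1}=0$. Let $\nu_1=1$ and $\nu_l=\beta\mu_l$ for $2\le l\le K+1$. Let $\phi$ be the continuous function on $[0,\infty)$ that vanishes on $[1,\infty)$ and has slope $-k^\gamma$ on $[\mu_{k+1},\mu_k]$ for $1\le k\le K$. It is convex. For $1\le k,l\le K$, define
\[
\omega_{kl}=d_k(l+1)-d_k(l),\qquad\text{where}\quad d_k(l)=\phi(\mu_{k+1}+\nu_l)-\phi(\mu_k+\nu_l).
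\]
Convexity gives $\omega_{kl}\ge0$. Since $\mu_1=\nu_1=1$, telescoping gives
\begin{equation}
\label{tele}
\sum_{k<k',\;l<l'}\omega_{kl}=\phi(\mu_{k'}+\nu_{l'}),\qquad1\le k',l'\le K+1 .
\end{equation}

Consider one item of popularity $t^{-\gamma}$, stored in amounts $y,y'\in\mathbb R_+^K$ along two chains of caches. Its Lagrangian cost is
\[
\mathcal L(t;y,y')=t^{-\gamma}\sum_{k,l}\omega_{kl}\,g_{kl}+\sum_k\mu_k(y_k+y'_k),\qquad
g_{kl}=\Big(1-\sum_{k'\le k}y_{k'}-\sum_{l'\le l}y'_{l'}\Big)^+ .
\]
Let $h_t(x)=t^{-\gamma}\phi(x)+x$ and $h^*(t)=\min_{x\ge0}h_t(x)$. The slope of $h_t$ is $1-(k/t)^\gamma$ on $[\mu_{k+1},\mu_k]$, and it is $1$ on $[1,\infty)$. So the minimum is attained at $x=\mu_{\min\{\lceil t\rceil,K+1\}}$. The function $h^*$ is continuous, at most one, and $O(t^{-\gamma})$. By (\ref{tele}) with $l'=K+1$,
\begin{equation}
\label{inth}
\int_0^\infty h^*(t)\,dt=L_0+\sum_k\mu_k,\qquad L_0=\sum_{k,l}\omega_{kl}\frac{k^{-a}}a .
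\end{equation}

We claim that, for all $t>0$ and $1\le k,l\le K$,
\begin{equation}
\label{slack}
\mathcal L(t;y,y')\ge h^*(t)+\frac{1-\beta}{K^2}\big(1-(k/t)^\gamma\big)^+(1-g_{kl}).
\end{equation}
We use the standard threshold rounding for bipartite covering problems. Let $\zeta$ be uniform on $(0,1)$. Let $\mathsf k$ be the first index with $y_1+\dots+y_{\mathsf k}\ge\zeta$, and let $\mathsf l$ be the first index with $y'_1+\dots+y'_{\mathsf l}\ge1-\zeta$. An index is set to $K+1$ if it does not exist. Then $g_{kl}=\PP[\mathsf k>k,\ \mathsf l>l]$, $\PP[\mathsf k=k]\le y_k$ and $\PP[\mathsf l=l]\le y_l'$. By (\ref{tele}),
\[
\mathcal L(t;y,y')-h^*(t)\ge\E\big[\big(h_t(\mu_{\mathsf k}+\nu_{\mathsf l})-h^*(t)\big)+(\mu_{\mathsf l}-\nu_{\mathsf l})\big].
\]
Both summands are nonnegative, which proves (\ref{slack}) for $t\le k$. Now let $t>k$, so that $h_t$ increases on $[\mu_{k+1},\infty)$. If $\mathsf k\le k$ or $\mathsf l=1$, the first summand is at least $h_t(\mu_k)-h_t(\mu_{k+1})\ge(1-(k/t)^\gamma)/K^2$. If $2\le\mathsf l\le l$, the second summand is at least $(1-\beta)/K$. The union of these events has probability $1-g_{kl}$, and (\ref{slack}) follows.

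\subsection{The Caching Instance}
We use the popularities $q_i$ without normalizing them, which affects neither $J$ nor the minimizers. Let $N$ be a large integer and $M=N^3$. In this subsection, limits are taken as $N\to\infty$ with $K$ and $\beta$ fixed.

There are caches $u_k^j$ and $v_k^j$ of capacity $N$, for $1\le k\le K$ and $1\le j\le N$. For each pair $(k,l)$ with $\omega_{kl}>0$, the family contains the sets
\begin{align*}
A_{kl}^j&=\{u_1^j,\dots,u_k^j,\ v_1^j,\dots,v_l^j\},\quad1\le j\le N,&&\text{each with weight }N^{a-1}\omega_{kl},\\
B_{kl}&=\textstyle\bigcup_{j}\{v_1^j,\dots,v_k^j,\ u_1^j,\dots,u_l^j\},&&\text{with weight }N^{2a}\omega_{kl}.
\end{align*}
Thus $\bar c\le2KN^2=o(M)$. Define the scaled miss ratios $\hat m^j_{kl}=N^am_{A^j_{kl}}$ and $\hat m^B_{kl}=N^{2a}m_{B_{kl}}$, and let $\hat m^A_{kl}$ be the average of $\hat m_{kl}^j$ over $j$. The weighted sum of the miss ratios is
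\[
L(Y)=\sum_{k,l}\omega_{kl}\big(\hat m^A_{kl}(Y)+\hat m^B_{kl}(Y)\big).
\]

Define an integral placement $Y^0$ as follows. Each $u_k^j$ stores the items in $((k-1)N,kN]$. The caches $v_k^1,\dots,v_k^N$ share the items in $((k-1)N^2,kN^2]$ among them. Let $Y^+$ be the same placement with $u$ and $v$ interchanged. Since $q_i\sim i^{-\gamma}$, every scaled miss ratio with index $(k,l)$ is
\begin{equation}
\label{two}
\text{at most }k^{-a}/a+o(1)\text{ under }Y^0,\qquad\text{and at most }l^{-a}/a+o(1)\text{ under }Y^+,
\end{equation}
uniformly in $j$.

For each $N$, let $Y$ be any minimizer of $L$. By (\ref{two}), $L(Y)\le2L_0+o(1)$. We show that
\begin{equation}
\label{conv}
\hat m^A_{kl}(Y)\to k^{-a}/a\quad\text{and}\quad\hat m^B_{kl}(Y)\to k^{-a}/a\qquad\text{whenever }\omega_{kl}>0 .
\end{equation}
Put $t_i=q_i^{-1/\gamma}$, so that $t_i/i\to1$. Let $\mathbf u_i^j,\mathbf v_i^j\in\mathbb R_+^K$ list the amounts of item $i$ that $Y$ stores in $u^j_1,\dots,u_K^j$ and in $v^j_1,\dots,v^j_K$, respectively. In $L(Y)$, drop the $B$-terms of the items $i\le N^{3/2}$ and the $A$-terms of the other items. Then add the capacity constraints of $u_k^j$ and $v_k^j$ with multipliers $\mu_k/N^2$. This gives
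\[
L(Y)+2\sum_k\mu_k\ge\frac1{N^2}\sum_{j}\sum_{i\le N^{3/2}}\mathcal L\Big(\frac{t_i}N;\mathbf u_i^j,\mathbf v_i^j\Big)
+\frac1{N^2}\sum_{N^{3/2}<i\le M}\mathcal L\Big(\frac{t_i}{N^2};\sum_j\mathbf v_i^j,\sum_j\mathbf u_i^j\Big).
\]
If $\mathcal L$ is replaced by $h^*$, each of the two terms on the right tends to $\int_0^\infty h^*$ by dominated convergence. By (\ref{inth}), the left side is at most $2\int_0^\infty h^*+o(1)$. So the nonnegative excesses $\mathcal L-h^*$ contribute $o(1)$ in total.

Fix $(k,l)$ with $\omega_{kl}>0$ and a small $\eta>0$, and consider the items with $(k+\eta)N\le i\le N/\eta$. For large $N$, their coefficient of $1-g_{kl}$ in (\ref{slack}) is bounded below by a positive constant. Hence the average of $(1-y_i(A^j_{kl}))^+$ over these $i$ and all $j$ tends to one. It follows that $\liminf\hat m^A_{kl}(Y)\ge\int_{k+\eta}^{1/\eta}t^{-\gamma}dt$. Letting $\eta\to0$ gives $\liminf\hat m_{kl}^A(Y)\ge k^{-a}/a$. The same argument, with $N^2$ in place of $N$, applies to $\hat m^B_{kl}$. Together with $L(Y)\le2L_0+o(1)$, these lower bounds prove (\ref{conv}).

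We now bound $J(Y)$. We use (\ref{two}) for the miss ratios of $Y^+$, the convexity of $x\ln x$ to average over $j$, and (\ref{conv}). Since $Y$ was an arbitrary minimizer, we obtain
\begin{equation}
\label{JK}
\liminf_{N\to\infty}J_0\ge J_{K,\beta}:=a\,\frac{\sum_{k,l}\omega_{kl}k^{-a}\ln(l/k)}{\sum_{k,l}\omega_{kl}k^{-a}} .
\end{equation}

\subsection{Evaluation of the Gap}
We have $\sum_l\omega_{kl}=d_k(K+1)=k^\gamma(\mu_k-\mu_{k+1})$. Let $\ell_k$ be a random index with $\PP[\ell_k=l]=\omega_{kl}/d_k(K+1)$. Then $J_{K,\beta}/a$ is a weighted average of the numbers
\begin{equation}
\label{Ek}
\E\Big[\ln\frac{\ell_k}k\Big]=\int_0^\infty\big(\one\{w<1\}-\PP[\ell_k<k/w]\big)\frac{dw}w .
\end{equation}
The weight of index $k$ is $k(\mu_k-\mu_{k+1})$, which equals $1/(k+1)$ for $k<K$ and $1$ for $k=K$.

Almost everywhere, $|\phi'(x)|\le x^{-\gamma}$. Hence, for $2\le l\le K$,
\begin{equation}
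\label{cdf}
\PP[\ell_k<l]=\frac{d_k(l)}{d_k(K+1)}\le\Big(k\mu_{k+1}+\frac{\beta k}l\Big)^{-\gamma}.
\end{equation}
The probability in (\ref{Ek}) is zero when $k/w\le1$. Otherwise it equals $\PP[\ell_k<l]$ with $l=\lceil k/w\rceil\le2k/w$. For $w\ge1$, it is therefore at most $(\beta w/2)^{-\gamma}$. For $w<1$, the integrand in (\ref{Ek}) is nonnegative. Thus the integrands have an integrable lower bound that is independent of $k$ and $K$.

Now let $k\to\infty$ and $K/k\to\infty$. For each fixed $w$, (\ref{cdf}) gives $\limsup\PP[\ell_k<k/w]\le(1+\beta w)^{-\gamma}$. By Fatou's lemma and (\ref{harm}),
\[
\liminf\E\Big[\ln\frac{\ell_k}k\Big]\ge\int_0^\infty\Big(\one\{w<1\}-\frac1{(1+\beta w)^{\gamma}}\Big)\frac{dw}w=H_a+\ln\beta .
\]
The total weight of the indices grows like $\ln K$. For any fixed $k_0$, the indices with $k<k_0$ or $k>K/k_0$ have bounded total weight, and their values (\ref{Ek}) are bounded below. Therefore
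\[
\liminf_{K\to\infty}J_{K,\beta}\ge aH_a+a\ln\beta .
\]

Choose $\beta$ close to one, then $K$ large, and then $N$ large. By (\ref{JK}), $J_0$ exceeds any prescribed number below $aH_a$. Since $Y^+$ is integral, $\min_SD(Y^+,S)\ge D^*$. Lemma~\ref{realize} now gives properties 1)--3).

For the last statement of the theorem, take $0<a'<a$ and apply the construction with $a'$ and $q_i=(i+a')^{-1-a'}$. By Prop.~\ref{zipf}, the elasticity is at most $a'/(1-\rho^{-a'})$, which is below $a$ when $M/\bar c$ is large. Since $D^*\ge D^{**}$, the supremum of the gap is at least $\kappa(a')$. Letting $a'\to a$ and using Theorem~\ref{upper} shows that it equals $\kappa(a)$.

\section{Proof of Corollary \ref{round}}\label{App:round}
Let $Y^\theta$ be the placements constructed in Appendix~\ref{App:shrink} for the weights $\omega_T=\lambda_Tf_T(S)$. They depend continuously on $\theta$. Put $\theta(u)=e^{-u/(1+a)}/(1+a)$, so that $\int_0^\infty\theta(u)\,du=1$. The matrix $\tilde Y=\int_0^\infty Y^{\theta(u)}du$ has the same row sums as $Y$. Hence the matrix $\bar Y$ with entries $\min\{1,\tilde y_{vi}\}$ lies in $\mathcal D_Y$.

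Fix $T$ and $i$, and let $z(u)=\min\{1,y_i^{\theta(u)}(T)\}$. Since $\int_0^uz\le u$,
\[
\prod_{v\in T}(1-\bar y_{vi})\le e^{-\tilde y_i(T)}\le e^{-\int_0^\infty z}
=1-\int_0^\infty z(u)\,e^{-\int_0^uz}\,du\le\int_0^\infty e^{-u}\big(1-z(u)\big)\,du .
\]
Multiply by $\omega_Tq_i$, sum over $T$ and $i$, and use Lemma~\ref{shrink}. This gives
\[
D^o(\bar Y,S)\le D(Y,S)\int_0^\infty e^{-u}\theta(u)^{-a}du=(1+a)^{1+a}D(Y,S).
\]
The last step is the usual one \cite{AS,IY16}. Paths are simple, so $D^o(\cdot,S)$ is affine in each row of the placement. The feasible set of a row has integral vertices. Replacing the rows one at a time by minimizing vertices gives an integral $X$ with $D^o(X,S)\le D^o(\bar Y,S)$. The bound for KKT points follows from Theorem~\ref{upper} and $D^{**}\le D^*$.

\begin{thebibliography}{99}
\bibitem{Femto} K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, ``FemtoCaching: Wireless content delivery through distributed caching helpers,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.
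\bibitem{IY16} S. Ioannidis and E. Yeh, ``Adaptive caching networks with optimality guarantees,'' in \emph{Proc. ACM SIGMETRICS}, 2016, arXiv:1604.03175.
\bibitem{AS} A. A. Ageev and M. I. Sviridenko, ``Pipage rounding: A new method of constructing algorithms with proven performance guarantee,'' \emph{J. Comb. Optim.}, vol.~8, no.~3, 2004.
\bibitem{IY17} S. Ioannidis and E. Yeh, ``Jointly optimal routing and caching for arbitrary network topologies,'' arXiv:1708.05999, 2017.
\bibitem{Kamran} K. Kamran, A. Moharrer, S. Ioannidis, and E. Yeh, ``Rate allocation and content placement in cache networks,'' arXiv:2101.03441, 2021.
\bibitem{Energy} J. Zhang, F. V. Mutlu, A. Goldsmith, and E. Yeh, ``Energy minimization via joint caching and power control in wireless heterogeneous networks,'' IEEE conference paper, 2024.
\bibitem{MMZY} D. Malak, F. V. Mutlu, J. Zhang, and E. M. Yeh, ``Transmission delay minimization via joint power control and caching in wireless HetNets,'' arXiv:2105.14380, 2021.
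\bibitem{MMZYj} D. Malak, F. V. Mutlu, J. Zhang, and E. M. Yeh, ``Joint power control and caching for transmission delay minimization in wireless HetNets,'' \emph{IEEE/ACM Trans. Netw.}, 2023.
\bibitem{WuLu} H. Wu and H. Lu, ``Delay and power tradeoff with consideration of caching capabilities in dense wireless networks,'' arXiv:1901.00406, 2019.
\bibitem{Ai} Y. Ai, X. Mu, P. Si, and Y. Liu, ``Transmission delay minimization for NOMA-based F-RANs,'' arXiv:2602.22087, 2026.
\bibitem{Gorski} J. Gorski, F. Pfeuffer, and K. Klamroth, ``Biconvex sets and optimization with biconvex functions: A survey and extensions,'' \emph{Math. Methods Oper. Res.}, vol.~66, no.~3, 2007.
\bibitem{Papa} J. Papandriopoulos, S. Dey, and J. Evans, ``Optimal and distributed protocols for cross-layer design of physical and transport layers in MANETs,'' \emph{IEEE/ACM Trans. Netw.}, vol.~16, no.~6, 2008.
\bibitem{Chiang} M. Chiang, C. W. Tan, D. P. Palomar, D. O'Neill, and D. Julian, ``Power control by geometric programming,'' \emph{IEEE Trans. Wireless Commun.}, vol.~6, no.~7, 2007.
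\bibitem{Breslau} L. Breslau, P. Cao, L. Fan, G. Phillips, and S. Shenker, ``Web caching and Zipf-like distributions: Evidence and implications,'' in \emph{Proc. IEEE INFOCOM}, 1999.
\bibitem{Hartstein} A. Hartstein, V. Srinivasan, T. R. Puzak, and P. G. Emma, ``On the nature of cache miss behavior: Is it $\sqrt2$?'' \emph{J. Instruction-Level Parallelism}, vol.~10, 2008.
\bibitem{Gitzenis} S. Gitzenis, G. S. Paschos, and L. Tassiulas, ``Asymptotic laws for joint content replication and delivery in wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~5, 2013.
\bibitem{Roughgarden} T. Roughgarden, ``The price of anarchy is independent of the network topology,'' \emph{J. Comput. Syst. Sci.}, vol.~67, no.~2, 2003.
\bibitem{RS} M. Rothschild and J. E. Stiglitz, ``Increasing risk: I. A definition,'' \emph{J. Econ. Theory}, vol.~2, no.~3, 1970.
\end{thebibliography}
\end{document}
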